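# Learning Minimum-Energy Controls from $n+m+1$ Experiments of Arbitrary Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown linear system with $n$ states and $m$ inputs, and experiments that record only the input and the two endpoint states. The known formulas for minimum-energy controls need $n+m\tau$ experiments of each duration $\tau$ that they use, and cover only horizons that are sums of those durations. We prove that, for every controllable system, a total of $n+m+1$ generic experiments yields the minimum-energy controls of all horizons in closed form. The durations are arbitrary and may all differ. The count is optimal: for almost every system with $n\ge2$, if at least two intermediate states go unmeasured, then $n+m$ generic experiments are also explained by a second system with different optimal controls. We also give an exact rank test on the data, extensions to single trajectories and uncontrollable systems, and an error bound for finite noisy data.

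## I. Introduction

Data-driven control computes control inputs from recorded experiments rather than from a given model. In many experiments the input is known at every step, while the state can be measured only occasionally. The number of state measurements is then the main cost. If every state is measured, $n+m$ generic transitions determine the system. This paper asks how many experiments are needed when the intermediate states are hidden, and shows that one more is enough.

**Related work.** Our starting point is the work of Baggio and Pasqualetti [1]. They group the experiments by duration and assume that, in each group used, the initial states and inputs form a matrix of full row rank. They obtain a representation of trajectories [1, Thm. III.1] and formulas for minimum-energy controls [1, Thms. IV.1, IV.2] for horizons that are sums of the durations. Rank conditions whose size grows with the duration also underlie the guarantees for arbitrary inputs in [2], the network results of [3], and the recent stochastic results of [4].

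The fundamental lemma [5] has been extended to several uninterrupted records [6] and to irregular measurements [7], where guarantees are given for periodically missing outputs.

General identifiability theorems show that $r$ parameters are determined by $2r+1$ generic scalar experiments, uniformly in the parameters [8], or by $r+1$ generic linear measurements when the parameter is fixed [9]. Here $r=n(n+m)$, so these theorems give counts that are quadratic in $n$, and they provide no reconstruction formula.

Our tools are classical. We use block Sylvester matrices [10], divisors and null vectors of matrix polynomials [11], and dimension counts of the kind used for linear spaces of matrices in [12].

**Contribution.** First, we combine experiments after shifting them in time. This gives a representation that is valid under a necessary and sufficient rank condition, which is weaker than the hypothesis of [1]. Second, in our main result (Theorem IV.3), we show that $n+m+1$ generic experiments satisfy this condition. For controllable systems the comparison is as follows.

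| | [1] | This paper |
|---|---|---|
| Experiments | $n+m\tau$ for each duration $\tau$ used | $n+m+1$ in total |
| Durations | must be repeated | arbitrary |
| Control horizons | sums of the durations | all |

Third, we prove that no method can, in general, succeed with fewer generic experiments. Finally, we bound the effect of measurement errors.

**Organization.** Section II describes the data, and Section III derives the representation. Section IV contains the control formulas and the matching bounds on the number of experiments. Section V treats noise, and Section VI concludes.

**Notation.** We write $[M_1;M_2]$ for vertical stacking, $M^\top$ for the transpose, $M^\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean or spectral norm. The columns of $K_M$ are a basis of $\operatorname{Ker}M$, with $K_M=0$ if the kernel is trivial. The symbols $\zeta,\theta,\xi,\eta,\omega$ denote row vectors, and $\mathbb P^k$ is complex projective space. "Almost all" refers to Lebesgue measure.

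## II. System model and experimental data

Let

$$x(t+1)=Ax(t)+Bu(t),\tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are unknown and $n,m\ge1$. Put $q=n+m$ and $C_T=[B\ \ AB\ \cdots\ A^{T-1}B]$. If $(A,B)$ is controllable, $\nu\le n$ is the least integer with $\operatorname{rank}C_\nu=n$.

A trajectory of length $T\ge1$ is determined by its *excitation* $v=[x(0);u_T]$, where $u_T=[u(T-1);\dots;u(0)]$. Its final state is

$$x(T)=\Phi_Tv,\qquad \Phi_T=[A^T\ \ C_T].\tag{2}$$

We call $(x(0),u_T,x(T))$ a *$T$-step record*. The dataset $\mathcal D$ consists of $N$ records with durations $T_1,\dots,T_N$ and excitations $v_1,\dots,v_N$. Let $\bar T=\max_jT_j$.

To each trajectory we attach two polynomial vectors, both linear in $v$:

$$p_T(s;v)=\begin{bmatrix}s^Tx(0)-x(T)\\ \sum_{t=0}^{T-1}s^{T-1-t}u(t)\end{bmatrix},\qquad z_T(s;v)=\sum_{t=0}^{T-1}s^{T-1-t}\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.$$

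The first depends only on the record. The second also contains the hidden states. Since $\sum_ts^{T-1-t}(sx(t)-x(t+1))$ telescopes,

$$p_T(s;v)=R(s)z_T(s;v),\qquad R(s)=\begin{bmatrix}sI-A&-B\\0&I\end{bmatrix}.\tag{3}$$

If a trajectory of length $T+T'$ is cut at time $T$ into pieces with excitations $v'$ and $v''$, then

$$z_{T+T'}(s;v)=s^{T'}z_T(s;v')+z_{T'}(s;v'').\tag{4}$$

Let $P(s)$ and $Z(s)$ be the $q\times N$ matrices with columns $p_j=p_{T_j}(s;v_j)$ and $z_j=z_{T_j}(s;v_j)$, so that $P=RZ$. Our formulas use only $P$. The proofs also use

$$\mathcal M=\{Zg:\ g\in\mathbb R[s]^N\}.$$

By the adjugate formula,

$$\Delta z\in\mathcal M\quad\text{for every }q\times q\text{ minor }\Delta\text{ of }Z\text{ and every }z\in\mathbb R[s]^q.\tag{5}$$

## III. Data-based representation by shifted experiments

Fix a horizon $T\ge1$ and set $L=T+q(\bar T-1)$. Define $P_k^x\in\mathbb R^{n\times NL}$ and $P_k^u\in\mathbb R^{m\times NL}$ by

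$$[P(s)\ \ sP(s)\ \cdots\ s^{L-1}P(s)]=\sum_{k=0}^{L+\bar T-1}s^k\begin{bmatrix}P^x_k\\P^u_k\end{bmatrix}.$$

Put

$$X_0=P_T^x,\qquad U=[P_0^u;\dots;P_{T-1}^u],\qquad X=-P_0^x,$$

and let $F$ stack all the remaining blocks. Finally, let $S=[X_0;U;F]$, and let $J=[I_{n+mT};0]$ have as many rows as $S$. Up to sign, each nonzero entry of $S$ and $X$ is a recorded number.

Multiplying equation (2) for each record by $I,A,\dots,A^{L-1}$ gives $\sum_kA^k(P_k^x+BP_k^u)=0$. Equivalently,

$$X=\Theta S,\qquad \Theta J=\Phi_T,\tag{6}$$

where $\Theta$ is a row of blocks of the form $A^k$ and $A^kB$.

**Lemma III.1 (Values of the trajectory polynomial).** *Let $\lambda\in\mathbb C$. The map $v\mapsto z_T(\lambda;v)$ from $\mathbb C^{n+mT}$ to $\mathbb C^q$ is onto if $(A,B)$ is controllable, or if $\lambda^T$ is not an eigenvalue of $A^T$.*

*Proof.* For $\zeta=[\xi\ \ \eta]$ define

$$h_0=\eta,\qquad h_i=\xi A^{i-1}B\quad(i\ge1).\tag{7}$$

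Suppose that $\zeta z_T(\lambda;v)=0$ for all $v$. The coefficient of $u(T-1-k)$ is $\sum_{i=0}^k\lambda^{k-i}h_i$, so $h_0=\dots=h_{T-1}=0$. The coefficient of $x(0)$ gives $\xi\psi(A)=0$, where $\psi(s)=\sum_{t=0}^{T-1}\lambda^{T-1-t}s^t$.

If $\lambda^TI-A^T=\psi(A)(\lambda I-A)$ is invertible, then $\xi=0$. In any case, $\psi$ is monic of degree $T-1$, so every $\xi A^k$ is a combination of the $\xi A^i$ with $0\le i\le T-2$. Hence $\xi A^kB=0$ for all $k$, and controllability also gives $\xi=0$. Under either hypothesis, $\zeta=0$. ∎

**Theorem III.2 (Data-based representation of records).** *For every $\alpha\in\operatorname{Ker}F$, the triple $(X_0\alpha,U\alpha,X\alpha)$ is a $T$-step record of (1). The following are equivalent:*

*(i) every $T$-step record has this form;*

*(ii) $\operatorname{rank}S=\operatorname{rank}F+n+mT$;*

*(iii) $z_T(\cdot\,;v)\in\mathcal M$ for all $v\in\mathbb R^{n+mT}$.*

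*If $(A,B)$ is controllable, they are also equivalent to*

*(iv) $\operatorname{rank}Z(\lambda)=q$ for all $\lambda\in\mathbb C$.*

*Proof.* The first claim follows from (6). Conditions (i) and (ii) then both say that $[X_0;U]$ maps $\operatorname{Ker}F$ onto $\mathbb R^{n+mT}$.

Identify $\alpha=[\alpha_0;\dots;\alpha_{L-1}]$ with $g=\sum_\ell s^\ell\alpha_\ell$. Comparing coefficients, $Pg=p_T(\cdot\,;v)$ holds exactly when $F\alpha=0$ and $(X_0\alpha,U\alpha,X\alpha)$ is the record with excitation $v$. Since $\det R$ is a nonzero polynomial, (i) says that $Zg=z_T(\cdot\,;v)$ always has a solution with $\deg g<L$. Thus (i) implies (iii).

For the converse, we reduce the degree of a given solution $g$. Let $\delta=\bar T-1$, so that $\deg Z\le\delta$. Let $\mathcal E\subset\mathbb R[s]^q$ be the space of vectors of degree less than $\delta$, which has dimension $q\delta$. Write $g=g_0+s^Tg_1$ with $\deg g_0<T$. Then $s^TZg_1=z_T-Zg_0$ has degree less than $T+\delta$, so $Zg_1\in\mathcal E$.

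Consider the increasing chain

$$\mathcal E_k=\mathcal E\cap\{Zw:\ \deg w<k\},\qquad \mathcal E_0=\{0\}.$$

If $Z(sw+c)\in\mathcal E$ with $c$ constant, then $\deg(sZw)\le\delta$, so $Zw\in\mathcal E$. Therefore

$$\mathcal E_{k+1}=\mathcal E\cap(s\mathcal E_k+Z\mathbb R^N).$$

The chain is thus constant after its first repetition, and hence from $k=q\delta$ on. So $g_1$ can be replaced by a vector of degree less than $q\delta$ without changing $Zg_1$. The new solution has degree less than $L$, which proves (i).

Under (iv), the $q\times q$ minors of $Z$ are coprime. By (5) and Bézout's identity, $\mathcal M=\mathbb R[s]^q$, which gives (iii). Conversely, under (iii) the image of $Z(\lambda)$ contains every $z_T(\lambda;v)$. For a controllable system, Lemma III.1 then gives (iv). ∎

We call $\mathcal D$ *$T$-complete* if (i)–(iii) hold. Condition (ii) tests this from the data alone.

**Example 1 (Three experiments with three durations).** Let $x(t+1)=2x(t)+u(t)$. Apply from rest the input sequences $(1,-1)$, $(1,0,-3)$ and $(1,0,0,-7)$. Each final state equals $1$, so

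$$p_1=[-1;\,s-1],\qquad p_2=[-1;\,s^2-3],\qquad p_3=[-1;\,s^3-7].$$

No group of experiments satisfies the rank hypothesis of [1]. However, with $r=\tfrac12\big(sp_1-(s+1)p_2+p_3\big)=[0;\,s-2]$, we have

$$p_1-r=[-1;\,1],\qquad r-(s-2)(p_1-r)=[s-2;\,0].$$

These are the one-step records $(0,1,1)$ and $(1,0,2)$, so $\mathcal D$ is $1$-complete. The first two experiments alone are also explained by $x(t+1)=-x(t)-\tfrac12u(t)$. □

**Corollary III.3 (Horizons covered by a dataset).** *A dataset that is $T$-complete and $T'$-complete is $(T+T')$-complete. If $(A,B)$ is controllable, a dataset that is complete for one horizon is complete for all horizons.*

*Proof.* The first claim follows from (4) and (iii). The second holds because (iv) does not involve $T$. ∎

If the excitations of duration $\tau$ span $\mathbb R^{n+m\tau}$, then $\mathcal D$ is $\tau$-complete by (iii). Hence the hypothesis of [1, Thm. III.1] implies completeness at every positive sampling time considered there.

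## IV. Minimum-energy controls from $n+m+1$ experiments

### A. Problem statement and closed-form expressions

Given $x_0$, $x_{\rm f}$ and $T$, we seek the input $u_T^*$ of least norm that steers (1) from $x_0$ to $x_{\rm f}$. By (2), it exists exactly when $x_{\rm f}-A^Tx_0\in\operatorname{Im}C_T$, and then

$$u_T^*=C_T^\dagger(x_{\rm f}-A^Tx_0).\tag{8}$$

The two expressions below have the form of those in [1], with the shifted data matrices in place of the original ones.

**Theorem IV.1 (Minimum-energy controls from complete data).** *Let $\mathcal D$ be $T$-complete. Write $XS^\dagger J=[\hat Q\ \ \hat C]$ with $\hat Q\in\mathbb R^{n\times n}$, and put $G=UK_F$ and $H=[X_0;X]K_F$. Then $\hat Q=A^T$ and $\hat C=C_T$. Whenever $x_{\rm f}$ is reachable from $x_0$ in $T$ steps,*

$$u_T^*=\hat C^\dagger(x_{\rm f}-\hat Qx_0)=\big(I-GK_H(GK_H)^\dagger\big)GH^\dagger\begin{bmatrix}x_0\\x_{\rm f}\end{bmatrix}.\tag{9}$$

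*Proof.* Completeness means that $\operatorname{Im}J\subseteq\operatorname{Im}S$, so $SS^\dagger J=J$. By (6), $XS^\dagger J=\Phi_T$, and (8) gives the first expression.

By Theorem III.2, the inputs that steer $x_0$ to $x_{\rm f}$ form the affine space $GH^\dagger[x_0;x_{\rm f}]+\operatorname{Im}(GK_H)$. The second expression is its element of least norm. ∎

All these matrices have size polynomial in $n,m,N,\bar T$ and $T$.

### B. Sufficiency of $n+m+1$ experiments

We use the following standard dimension count.

**Lemma IV.2 (More equations than parameters).** *Let $\mathcal Y$ be a complex quasi-projective algebraic set of dimension at most $d$, and let $\mathcal I\subseteq\mathcal Y\times\mathbb C^r$ be algebraic. Suppose that, for each $y\in\mathcal Y$, the fiber $\{w:(y,w)\in\mathcal I\}$ lies in an affine subspace of codimension $d+1$. Then almost every $w\in\mathbb R^r$ lies in no fiber.*

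*Proof.* By the theorem on the dimension of fibers [13, Ch. I, §6.3], the dimension of $\mathcal I$ is at most that of $\mathcal Y$ plus the largest dimension of a fiber. So $\dim\mathcal I\le r-1$. The projection of $\mathcal I$ to $\mathbb C^r$ therefore lies in the zero set of a nonzero polynomial, which meets $\mathbb R^r$ in a null set. ∎

**Theorem IV.3 (Main result).** *Fix $(A,B)$ and any durations $T_1,\dots,T_N$ with $N\ge n+m+1$.*

*(a) Let $(A,B)$ be controllable. For almost all $v_1,\dots,v_N$, the dataset is $T$-complete for every $T\ge1$.*

*(b) Let $(A,B)$ be controllable. Let the records be nonoverlapping segments, at fixed positions, of one or more trajectories, each started at time $0$ from an arbitrary prescribed state. Suppose that, for $i=1,\dots,\nu$, at most $i$ records end by time $i$. For almost all inputs along these trajectories, the dataset is $T$-complete for every $T\ge1$.*

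*(c) Let $(A,B)$ be arbitrary. For almost all $v_1,\dots,v_N$, the dataset is $T$-complete for every common multiple $T$ of $T_1,\dots,T_N$.*

*In each case, (9) gives all minimum-energy controls for the stated horizons.*

*Proof.* (a) Let $\mathcal Y=\mathbb C\times\mathbb P^{q-1}$, which has dimension $q$. For $(\lambda,[\zeta])\in\mathcal Y$, the condition $\zeta Z(\lambda)=0$ consists of the equations

$$\zeta z_{T_j}(\lambda;v_j)=0,\qquad j=1,\dots,N.$$

Each is nontrivial by Lemma III.1, and they involve disjoint sets of variables. They are therefore $N\ge q+1$ independent linear equations. By Lemma IV.2, almost all data satisfy condition (iv) of Theorem III.2.

(b) The records may now share variables, so we sort the vectors $\zeta$ by the delay with which they detect the input. For $\zeta=[\xi\ \ \eta]\ne0$, let $i(\zeta)$ be the first index with $h_i\neq0$ in (7). Controllability gives $i(\zeta)\le\nu$. Put

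$$\mathcal Y_i=\{(\lambda,[\zeta]):\ i(\zeta)=i\},\qquad i=0,\dots,\nu.$$

If $i(\zeta)=i\ge1$, then $\eta=0$ and $\xi C_{i-1}=0$, where $C_0$ is empty. The rank of $C_k$ increases strictly until $k=\nu$, so these $\zeta$ lie in a subspace of dimension at most $n-i+1\le q-i$. Hence $\dim\mathcal Y_i\le q-i$. This also holds for $i=0$.

Fix $(\lambda,[\zeta])\in\mathcal Y_i$. Along each trajectory,

$$\zeta[x(t);u(t)]=\xi A^tx(0)+\sum_{k=i}^th_ku(t-k).$$

If record $j$ ends at time $b_j>i$ of its trajectory, it follows that

$$\zeta z_j(\lambda)=h_iu(b_j-1-i)+(\text{an affine function of earlier inputs of that trajectory}).$$

Records of one trajectory have distinct end times, and different trajectories have disjoint input variables. Since $h_i\ne0$, the linear parts of these functions are in echelon form, and so are independent.

By hypothesis, at least $N-i\ge q-i+1$ records have $b_j>i$. Lemma IV.2 applies to each $\mathcal Y_i$, so (iv) holds for almost all inputs.

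(c) Define the finite set

$$\Lambda=\{\lambda\in\mathbb C:\ \lambda^{T_j}\text{ is an eigenvalue of }A^{T_j}\text{ for some }j\}.\tag{10}$$

Apply the argument of (a) to $(\mathbb C\setminus\Lambda)\times\mathbb P^{q-1}$. For almost all data, every common root of the $q\times q$ minors of $Z$ then lies in $\Lambda$.

To handle these roots, consider

$$f(s;v_1,\dots,v_q)=\det[z_{T_1}(s;v_1)\ \cdots\ z_{T_q}(s;v_q)].$$

This is multilinear in $v_1,\dots,v_q$, and it is not identically zero by Lemma III.1. Let $\gamma\in\mathbb R[s]$ be the greatest common divisor of these polynomials over all real $v_1,\dots,v_q$. For each $\lambda\in\Lambda$, the value of $f/\gamma$ at $\lambda$ is a multilinear function of the excitations, and it is not identically zero by the definition of $\gamma$. Thus, for almost all data, $f/\gamma$ has no root in $\Lambda$.

Fix data with both properties. Let $T$ be a common multiple of the durations, and let $z=z_T(\cdot\,;v)$. For $j\le q$, let $f_j$ be the determinant obtained from $f$ by replacing column $j$ with $z$. By (4), $z$ is a polynomial combination of vectors $z_{T_j}(\cdot\,;w)$, so $\gamma$ divides $f_j$. Cramer's rule gives

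$$(f/\gamma)\,z=\sum_{j=1}^q(f_j/\gamma)\,z_j\in\mathcal M.$$

The polynomial $f/\gamma$ and the $q\times q$ minors of $Z$ have no common root. By (5) and Bézout's identity, $z\in\mathcal M$. This is condition (iii) of Theorem III.2. ∎

**Remark 1 (Scope of Theorem IV.3).** The timing condition in (b) always holds for a single trajectory. Thus $n+m+2$ state measurements, at any prescribed distinct times and from any initial state, suffice for almost every input. The condition also holds for separate experiments from rest whose durations are all distinct or all larger than $\nu$.

By (c) and Corollary III.3, $n+m+1$ generic experiments per duration cover all the horizons of [1], even without controllability. Some restriction on $T$ is needed in (c): if $B=0$ and all durations are even, then $A$ and $-A$ generate the same data.

The exceptional null sets depend on $(A,B)$, but the rank test (ii) certifies any given dataset. □

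### C. Necessity of $n+m+1$ experiments

The next result applies to every reconstruction method, including methods that assume controllability.

**Theorem IV.4 (Ambiguity of $n+m$ experiments).** *Let $(A,B)$ be controllable, $N\le n+m$, and $d=\sum_j(T_j-1)\ge2$. Suppose that $A$ has a real invariant plane on which no $A^{T_j}$ is a multiple of the identity. Then, for almost all $v_1,\dots,v_N$, a different real controllable pair $(A',B')$ generates the same dataset. For every $T\ge n$, the minimum-energy controls of the two systems differ for almost all $(x_0,x_{\rm f})$.*

The hypothesis on $A$ holds if $n\ge2$ and each $A^{T_j}$ has distinct eigenvalues. For $n\ge2$ it therefore holds for almost every $A$.

*Proof.* Let the columns of $W\in\mathbb R^{n\times2}$ span the plane, and write $AW=WA_1$. Since $A_1$ is not a multiple of the identity, adding one-step experiments preserves the hypotheses on $A$ and $d$. By Fubini's theorem, we may assume $N=q$. We will replace the eigenvalues of $A_1$ by two roots of $\det Z$.

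*Step 1: two distinct roots.* Write $\det Z(s)=\sum_{k=0}^dc_ks^k$. Each $c_k$ is multilinear in $v_1,\dots,v_q$. The coefficient $c_d$ is the determinant of the matrix with columns $[x_j(0);u_j(0)]$. These entries are independent variables, so $c_d$ is an irreducible polynomial.

By Lemma III.1, $\det Z(\lambda)$ is a nonzero polynomial in the data for each fixed $\lambda$. Hence, for almost all data, $\det Z$ has degree $d$ and no root in the set $\Lambda$ of (10). Note that $\Lambda$ contains the eigenvalues of $A$.

Suppose that $\det Z$ had only one distinct root on a set of data of positive measure. Then the polynomial identity

$$(dc_d)^d\det Z(s)=c_d\,(dc_ds+c_{d-1})^d$$

would hold for all data. Setting $s=0$ gives $d^dc_d^{d-1}c_0=c_{d-1}^d$, so $c_d$ divides $c_{d-1}$. Comparing degrees, $c_{d-1}=\kappa c_d$ for a constant $\kappa$. But then $\det Z(-\kappa/d)=0$ for all data, a contradiction.

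For almost all data we can therefore choose distinct roots $\lambda_1,\lambda_2\notin\Lambda$ that are either both real or complex conjugate. Choose nonzero vectors $\theta_i=[\xi_i\ \ \eta_i]$, correspondingly real or conjugate, such that

$$\theta_iP(\lambda_i)=0,\qquad i=1,2.\tag{11}$$

*Step 2: the null vectors are in general position.* For $\lambda\notin\Lambda$, $\theta=[\xi\ \ \eta]\ne0$ and $\tau=T_j$, consider the linear form

$$\theta p_\tau(\lambda;v)=\xi(\lambda^\tau I-A^\tau)x(0)+\sum_{k=0}^{\tau-1}(\lambda^k\eta-\xi A^kB)\,u(\tau-1-k).\tag{12}$$

It is nonzero by (3) and Lemma III.1. Hence $\theta P(\lambda)=0$ imposes $q$ independent equations on the data.

Call $(\lambda,[\theta])\in(\mathbb C\setminus\Lambda)\times\mathbb P^{q-1}$ *regular* if $\eta\ne0$ and, for every $j$, the rows $\xi W$ and $\xi WA_1^{T_j}$ are independent. No $A_1^{T_j}$ is a multiple of the identity, so the nonregular points form a proper algebraic subset, of dimension at most $q-1$. By Lemma IV.2, both points in (11) are regular for almost all data.

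Now let $\mathcal Y$ be the set of pairs of regular points with $\lambda_1\ne\lambda_2$ and $\det[\xi_1W;\xi_2W]=0$. Its dimension is at most $2q-1$. We claim that, for such a pair and each $\tau=T_j$, the two forms (12) are independent.

Rescale so that $\xi_1W=\xi_2W=\omega$, and suppose that the first form is $c$ times the second. Taking zero input and $x(0)\in\operatorname{Im}W$ gives

$$\lambda_1^\tau\omega-\omega A_1^\tau=c\,(\lambda_2^\tau\omega-\omega A_1^\tau).$$

Regularity forces $c=1$ and $\lambda_1^\tau=\lambda_2^\tau$, so $\tau\ge2$. Since $\lambda_1^\tau I-A^\tau$ is invertible, the coefficients of $x(0)$ give $\xi_1=\xi_2$. The terms $k=0$ and $k=1$ in (12) then give $\eta_1=\eta_2$ and $(\lambda_1-\lambda_2)\eta_1=0$. This contradicts $\eta_1\ne0$ and proves the claim.

At each point of $\mathcal Y$, condition (11) thus imposes $2q$ independent equations. By Lemma IV.2, for almost all data the vectors chosen in Step 1 satisfy $\det[\xi_1W;\xi_2W]\ne0$.

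*Step 3: the second system.* Choose $V\in\mathbb R^{(n-2)\times n}$ with kernel $\operatorname{Im}W$, omitting $V$ if $n=2$. Then $VA=A_2V$ for some $A_2$. By Step 2, $M=[V;\xi_1;\xi_2]$ is invertible. Define

$$A'=M^{-1}\operatorname{diag}(A_2,\lambda_1,\lambda_2)M,\qquad B'=M^{-1}[VB;\eta_1;\eta_2].$$

Complex conjugation at most exchanges the last two coordinates, so $A'$ and $B'$ are real.

In the coordinates $Mx$, the component $Vx$ has the same dynamics in both systems. For the other two components, (11) states that every record satisfies

$$\xi_ix_j(T_j)=\lambda_i^{T_j}\xi_ix_j(0)+\sum_{t=0}^{T_j-1}\lambda_i^{T_j-1-t}\eta_iu_j(t).$$

Hence $(A',B')$ generates $\mathcal D$.

The pair $(A_2,VB)$ is a quotient of $(A,B)$, so it is controllable. The three diagonal blocks have disjoint spectra, and $\eta_1,\eta_2\neq0$. The Hautus test shows that $(A',B')$ is controllable. Also $A'\ne A$, because $\lambda_1$ is not an eigenvalue of $A$.

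*Step 4: the controls differ.* Let $T\ge n$, so that $C_T$ and $C_T'$ have full row rank. If the linear maps (8) of the two systems agree on a set of positive measure, they are equal. Then $C_T=C'_T$ and $A^T=(A')^T$, so $A^kB=(A')^kB'$ for all $k\ge0$. It follows that $(A-A')A^kB=0$ for all $k$. Controllability gives $A=A'$, a contradiction. ∎

**Remark 2 (Designed experiments).** Theorem IV.4 concerns generic separate experiments. A design fixed in advance, whether on one trajectory or several, can save at most one record. Indeed, the final states define a continuous map from the open set of controllable pairs in $\mathbb R^{n(n+m)}$ to $\mathbb R^{nN}$. For $N<n+m$, this map is not injective, by invariance of domain. Step 4 then applies to two pairs with the same data. □

## V. Minimum-energy controls from perturbed data

Errors in the recorded inputs and states can change the ranks in (9), so we use Tikhonov regularization. Let $\tilde S$ and $\tilde X$ be built from the perturbed records, and suppose that

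$$\|\tilde S-S\|\le\varepsilon,\qquad\|\tilde X-X\|\le\varepsilon$$

for a known $\varepsilon>0$. Define

$$[\tilde Q\ \ \tilde C]=\tilde X(\tilde S^\top\tilde S+\varepsilon^2I)^{-1}\tilde S^\top J,\qquad \tilde u_T=\tilde C^\dagger(x_{\rm f}-\tilde Qx_0).$$

**Theorem V.1 (Error bound for finite data).** *Let the unperturbed dataset be $T$-complete, and put $\rho=2(1+\|\Theta\|)\|S^\dagger J\|\,\varepsilon$. Then $\|[\tilde Q\ \ \tilde C]-\Phi_T\|\le\rho$. If $C_T$ has full row rank and smallest singular value $\sigma\ge2\rho$, then*

$$\|\tilde u_T-u_T^*\|\le\frac{3\rho}{\sigma}\,\big\|[x_0;u_T^*]\big\|.$$

*Proof.* Let $\|v\|=1$. The vector $\alpha=(\tilde S^\top\tilde S+\varepsilon^2I)^{-1}\tilde S^\top Jv$ minimizes $\|\tilde S\alpha-Jv\|^2+\varepsilon^2\|\alpha\|^2$. Since $SS^\dagger J=J$, the value of this objective at $S^\dagger Jv$ is at most $2\varepsilon^2\|S^\dagger J\|^2$. Hence

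$$\|\tilde S\alpha-Jv\|+\varepsilon\|\alpha\|\le2\varepsilon\|S^\dagger J\|.$$

By (6),

$$\tilde X\alpha-\Phi_Tv=(\tilde X-X)\alpha+\Theta\big(\tilde S\alpha-Jv-(\tilde S-S)\alpha\big),$$

which has norm at most $\rho$. This proves the first claim.

If $\sigma\ge2\rho$, then $\tilde C$ has full row rank and $\|\tilde C^\dagger\|\le2/\sigma$. Write $u_T^*=C_T^\top y$ with $\|y\|\le\|u_T^*\|/\sigma$. Using $(I-\tilde C^\dagger\tilde C)\tilde C^\top=0$, we obtain

$$\tilde u_T-u_T^*=\tilde C^\dagger\big(\Phi_T-[\tilde Q\ \ \tilde C]\big)[x_0;u_T^*]-(I-\tilde C^\dagger\tilde C)(C_T-\tilde C)^\top y.$$

The two terms have norms at most $(2\rho/\sigma)\|[x_0;u_T^*]\|$ and $(\rho/\sigma)\|u_T^*\|$, respectively. ∎

The error is therefore linear in the noise level with only $n+m+1$ experiments, and no statistical model is needed. The constant can be large, since $\Theta$ contains high powers of $A$ and $S$ may be poorly conditioned. The bound complements the consistency results of [1], which concern infinitely many experiments with known noise variances.

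## VI. Conclusion

Time shifts allow experiments of different durations to be used together. For every controllable system, $n+m+1$ generic endpoint records give the minimum-energy controls of all horizons in closed form. Under the generic hypotheses of Theorem IV.4, one record fewer is almost never enough. It remains open how to choose the inputs to optimize conditioning, and what the corresponding threshold is when only part of the state is measured.
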